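\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{array}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\rank}{rank}

\onecolumn

\begin{document}
\title{On the Minimal State Space of Discrete Age of Information Processes in FCFS Status Updating Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how many states a Markov chain needs in order to generate the age of information (AoI) process of a discrete time first-come first-served system. We consider stable systems that admit a packet with probability $p_k<1$ when $k$ packets are present, and whose service time takes every positive integer value with positive probability. Outside an explicit exceptional set of parameters, we determine exactly the least number of states that carry the AoI value $n$. It equals $n$ for the $Ber/G/1/\infty$ queue and $\binom{n}{c}+c-1$, $n\geq c$, for the $Ber/G/1/c$ queue. One chain, whose state the receiver can observe, attains the minimum for all $n$. For all parameters, including the exceptional ones, the least dimension of the state is $\kappa+1$, where $\kappa$ is the first positive index from which $p_k$ is constant. For geometric service the dimension also governs approximation: the smallest hidden Markov model with total variation error $\varepsilon$ per slot has $\Theta(\log^{c+1}(1/\varepsilon))$ states for size $c$ and $\Theta(\log^{2}(1/\varepsilon))$ states for infinite size.
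\end{abstract}

\section{Introduction}

The age of information (AoI) \cite{KYG} measures how old the newest packet held by a receiver is. The survey \cite{Survey} describes its many uses. In continuous time, its stationary distribution was expressed through the delay and the peak age in \cite{Inoue}, and systems with small buffers were solved in \cite{Costa,KKZ}.

In discrete time, the mean and the distribution of the AoI were obtained for the basic queues in \cite{Tripathi,Kosta}. A common method is to add components to the AoI until the vector is a Markov chain. In \cite{Zhang}, one component is added for each packet, so that a system of size $c$ with geometric service has a $(c+1)$-dimensional state. Zhang and Xu \cite{ZX} observed that two dimensions suffice for the $Ber/Geo/1/\infty$ queue, namely the AoI and the age of the packet in service. The latter is also a classical state variable for waiting times \cite{Sengupta}. They attributed this reduction to the absence of packet loss, and argued informally that a finite system needs one component per packet. Other works show that much less is needed when only the AoI distribution at a single time is wanted. Auxiliary chains with a fixed number of phases give this distribution for small systems \cite{Akar}, and Cao \cite{Cao} recently obtained it for every $G/G/1/c$ queue by a recursion that avoids the joint ages of the stored packets.

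It is then natural to ask whether the AoI \emph{process} of a finite system also has a small description. The process is what determines correlations, the duration of age violations, and the prediction of future ages. To our knowledge, no lower bound has been given on the size of a chain that generates it.

In this paper, we answer this question for first-come first-served (FCFS) systems in which the admission probability $p_k<1$ depends on the queue length $k$. The system is assumed stable, and the service time distribution is arbitrary with full support. Let $r(n)$ be the least number of states that carry the AoI value $n$.
\begin{itemize}
\item Theorem \ref{T1} gives an exact formula for $r(n)$ and a chain that attains it, unless the parameters satisfy the identity (\ref{Eres}). The formula depends only on the queue lengths at which $p_k$ changes.
\item Theorem \ref{T2} gives $r(n)=n$ for $Ber/G/1/\infty$, so the chain of \cite{ZX} is minimal, and $r(n)=\binom nc+c-1$ for $Ber/G/1/c$ and $n\geq c$. It also finds the least dimension for all parameters. Two dimensions suffice if and only if $p_1=p_2=\cdots$, whether or not packets are lost.
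\item Proposition \ref{P1} determines $r(n)$ to within $c-1$ for the $G/G/1/c$ queue, when the interarrival time also has full support.
\item Theorem \ref{T3} shows that the same count governs the size of approximate hidden Markov models. Here the service is geometric, $p_k$ takes finitely many values and is eventually below the service rate, and (\ref{Eres}) is excluded.
\end{itemize}
Three general ideas are borrowed. Bounding the number of hidden states by the rank of a matrix of pasts and futures goes back to \cite{BK,Gilbert}. Taking as a state the information in the past that matters for the future is the idea of causal states \cite{CY}. Reading the past to a variable depth is the idea of context trees \cite{Rissanen}. Our contribution is to find the tree for the AoI and to compute the rank.

Section \ref{sec2} gives the model and defines $r(n)$. Section \ref{sec3} constructs the chain and proves that it is minimal, and Section \ref{sec4} treats approximate models. Section \ref{sec5} lists numerical values, and Section \ref{sec6} concludes.

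\section{System Model and Problem Formulation}\label{sec2}

If the system holds $k$ packets at the beginning of a time slot, a fresh packet is admitted with probability $p_k$, independently of everything else. The server then works for that slot on the oldest packet, which may be the one just admitted. An admitted packet is never removed before delivery. The service times are independent copies of a positive integer $S$, and we write
\begin{equation}
q_j=\Pr\{S=j\},\qquad Q(j)=\Pr\{S>j\},\qquad h_j=q_j/Q(j-1).
\end{equation}
The size $C\leq\infty$ of the system is the first $k$ with $p_k=0$, and we set $p_k=0$ for all $k\geq C$. The $Ber/G/1/c$ queue has $p_k=p$ for $k<c$ and $C=c$.

Ages are recorded at the end of a slot. As in \cite{ZX}, a packet generated in slot $s$ has age $t-s+1$ in slot $t$. The AoI $a(t)$ is the age of the last delivered packet. A delivery occurs in slot $t$ exactly when $a(t)\leq a(t-1)$, so the AoI process reveals the generation and delivery slots of every delivered packet. When $a(t)=1$ the system is empty and starts afresh. We assume throughout that
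\begin{itemize}
\item[(A1)] $p_0>0$ and $p_k<1$ for all $k$;
\item[(A2)] $q_j>0$ for all $j\geq1$, so that $0<h_j<1$;
\item[(A3)] the time between successive slots with $a(t)=1$ has finite mean.
\end{itemize}
By (A3) there is a stationary version $(a(t))_{t\in\mathbb Z}$, and this is the process we study.

\begin{Definition}
A \emph{description} of the AoI is a stationary Markov chain $(Z_t)$ on a countable set, together with a function $\varphi$, such that the processes $(\varphi(Z_t))$ and $(a(t))$ have the same law. Let $r(n)$ be the minimum of $|\varphi^{-1}(n)|$ over all descriptions. The \emph{dimension} of the AoI process is
\begin{equation}
1+\lim_{n\to\infty}\frac{\log r(n)}{\log n}.
\end{equation}
\end{Definition}

The states need not have any physical meaning. A vector formed by the AoI $n$ and $d-1$ further components with values in $\{0,\dots,n\}$ has at most $(n+1)^{d-1}$ states of AoI $n$. The dimension is therefore a lower bound on the length of any such state vector.

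Define the set of \emph{thresholds} and the \emph{depth} of the admission rule by
\begin{equation}
K=\{1\}\cup\{c\geq2:\ p_c\neq p_{c-1}\},\qquad \kappa=\sup K .
\end{equation}
Every threshold is at most $C$. We call an index $j\geq1$ \emph{exceptional} if
\begin{equation}\label{Eres}
(1-p_0)\,p_1=p_0\,(1-p_1)(1-h_j),
\end{equation}
and we let $\nu(n)$ be the number of exceptional indices $j\leq n-1$. Equation (\ref{Eres}) forces $0<p_1<p_0$. In particular, the queues $Ber/G/1/c$, $1\leq c\leq\infty$, have no exceptional index.

\section{Minimal Description of the AoI Process}\label{sec3}

The state vectors of \cite{Zhang,ZX} list packets that are still in the system. We use instead the deliveries that have already happened. Suppose that $a(t)=n$, and put $L=n-1$. Every packet now in the system was admitted in one of the last $L$ slots. The deliveries in those slots tell the receiver how many older packets were present in each of them, and this affects the admission probabilities. The receiver can read these deliveries backwards in time, and stop once the earlier queue lengths are confined between two thresholds.

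To make this precise, let $b_j=1$ if a packet was delivered in slot $t-j+1$, and $b_j=0$ otherwise. We call $b=b_1\cdots b_L$ the \emph{record}. A binary word with $i$ ones and $z$ zeros is called \emph{$n$-open} if
\begin{equation}\label{Eopen}
i<c<n-z\quad\text{for some }c\in K,
\end{equation}
and \emph{$n$-closed} otherwise. Prefixes of open words are open, and words of length at least $L$ are closed. An \emph{$n$-context} is an $n$-closed word whose proper prefixes are all $n$-open. The open words are the internal nodes of a finite binary tree whose leaves are the contexts. Hence the number of $n$-contexts is
\begin{equation}\label{Eell}
\ell(n)=1+\sum_{\substack{i,z\geq0\\ K\cap(i,\,n-z)\neq\emptyset}}\binom{i+z}{i}.
\end{equation}
Our state is $Z_t=(a(t),w_t)$, where $w_t$ is the shortest $a(t)$-closed prefix of $b_1b_2\cdots$.

Table \ref{table1} lists the transfers from a state $(n,w)$. To evaluate it, pad $w$ with zeros to a word $b$ of length $L$. Put $y_j=b_1+\dots+b_j$, and let $e$ be the position of the first one in $b$, with $e=n$ if there is none. Then set $\sigma_m=\min(m,e-1)$ and
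\begin{equation}\label{Emu}
\mu_0=\prod_{j=1}^{L}(1-p_{y_j}),\qquad
\mu_m=p_{y_m}\prod_{j=m+1}^{L}(1-p_{y_j})\quad(1\leq m\leq L),\qquad
\Lambda=\sum_{m=0}^{L}\mu_mQ(\sigma_m).
\end{equation}

\begin{table}[!t]
\renewcommand{\arraystretch}{1.4}
\caption{Transfers from the state $(n,w)$}
\label{table1}
\centering
\begin{tabular}{l|c|l|c}
\hline
Packet delivered in the next slot & Next AoI & Next context & Probability\\
\hline
One admitted in that slot & $1$ & empty word & $\mu_0p_0q_1/\Lambda$\\
One of present age $m$, $1\leq m<n$ & $m+1$ & shortest $(m+1)$-closed prefix of $1w$ & $\mu_mq_{\sigma_m+1}/\Lambda$\\
None & $n+1$ & shortest $(n+1)$-closed prefix of $0w$ & the remainder\\
\hline
\end{tabular}
\end{table}

\begin{Theorem}\label{T1}
Under (A1)--(A3), $(Z_t)$ is a description of the AoI with the transfers of Table \ref{table1}, and
\begin{equation}
\ell(n)-\nu(n)\leq r(n)\leq\ell(n)\qquad(n\geq1).
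\end{equation}
If there is no exceptional index, then $r(n)=\ell(n)$, and $(Z_t)$ attains the minimum for all $n$ simultaneously.
\end{Theorem}

The proof uses four lemmas. Let $x\in\{0,1\}^L$ be the \emph{content} of the system at the end of slot $t$, where $x_j=1$ if a packet of age $j$ is present. Let $m=m(x)$ be the largest such $j$, with $m=0$ for the empty system. Define
\begin{equation}
v_j(k,1)=p_k\quad(k\geq0),\qquad v_j(k,0)=1-p_k\quad(k\geq1),\qquad v_j(0,0)=\frac{1-p_0}{1-h_j}.
\end{equation}
For $k,L\geq0$, define a matrix with rows $b\in\{0,1\}^L$ and columns $x\in\{0,1\}^L$ by
\begin{equation}\label{EM}
M_{k,L}(b,x)=\prod_{j=1}^{L}v_j(k+k_j,x_j),\qquad k_j=(b_1+\dots+b_j)+(x_{j+1}+\dots+x_L).
\end{equation}
The case $k=0$ is the one of interest, and the offset $k$ is needed for an induction.

\begin{Lemma}\label{L1}
Given $(a(s))_{s\leq t}$ with $a(t)=L+1$ and record $b$, the probability that the content is $x$ is proportional to $M_{0,L}(b,x)$.
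\end{Lemma}

\begin{IEEEproof}
Let $\tau\leq t$ be the last slot with $a(\tau)=1$. By regeneration, it suffices to condition on the \emph{history} $\eta=(a(\tau),\dots,a(t))$. The last delivered packet was generated in slot $t-L\geq\tau$. By the FCFS rule, the packets delivered in $(\tau,t]$ are exactly those admitted in $(\tau,t-L]$. So $\eta$ determines their admission slots, delivery slots and service times, and also the queue lengths up to slot $t-L$. These contribute to $\Pr\{\eta,x\}$ a factor that does not depend on $x$.

Two factors remain. First, for $1\leq j\leq L$, the queue length at the beginning of slot $t-j+1$ is $k_j$. Indeed, the packets present are those delivered from that slot until slot $t$, and those of $x$ that were admitted earlier. This slot contributes $p_{k_j}$ if $x_j=1$ and $1-p_{k_j}$ if $x_j=0$. Second, the last delivery was in slot $t-e+1$, so the oldest packet of $x$ has been served for $\sigma_m$ slots without finishing. This contributes $Q(\sigma_m)$, which equals $1$ when $m=0$. Therefore
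\begin{equation}\label{Epost}
\Pr\{x\mid\eta\}\ \propto\ Q(\sigma_m)\prod_{j=1}^{L}p_{k_j}^{x_j}(1-p_{k_j})^{1-x_j}.
\end{equation}
Finally, $Q(\sigma_m)=Q(e-1)\prod_{m<j<e}(1-h_j)^{-1}$, and $m<j<e$ holds exactly when $k_j=0$ and $x_j=0$. Thus the right side of (\ref{Epost}) equals $Q(e-1)M_{0,L}(b,x)$.
\end{IEEEproof}

Extend (\ref{Eopen}) by calling a word with $i$ ones and $z$ zeros \emph{$(k,L)$-open} if $K$ meets the interval $[k+i+1,\,k+L-z]$. Closed words and contexts are defined as before. Let $F_{k,L}$ be the space of real functions on $\{0,1\}^L$ that are constant on the extensions of each $(k,L)$-closed word. Its dimension $\ell_{k,L}$ is the number of $(k,L)$-contexts, and $\ell_{0,n-1}=\ell(n)$.

The word $0w$ is $(k,L)$-open exactly when $w$ is $(k,L-1)$-open. Likewise, $1w$ is $(k,L)$-open exactly when $w$ is $(k+1,L-1)$-open. Hence
\begin{equation}\label{Erec}
\ell_{k,L}=
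\begin{cases}
\ell_{k,L-1}+\ell_{k+1,L-1} & \text{if the empty word is $(k,L)$-open,}\\
1 & \text{otherwise.}
\end{cases}
\end{equation}

\begin{Lemma}\label{L2}
Every column of $M_{k,L}$ belongs to $F_{k,L}$.
\end{Lemma}

\begin{IEEEproof}
Fix $x$ and a closed word $w$ with $i$ ones and $z$ zeros, and let $b$ extend $w$. For $j\leq i+z$, the number $k_j$ is determined by $w$ and $x$. For $j>i+z$, we have
\begin{equation}\label{Erange}
i\leq k_j\leq i+(j-i-z)+(L-j)=L-z .
\end{equation}
For $c\notin K$ the vectors $v_j(c-1,\cdot)$ and $v_j(c,\cdot)$ are equal. Since $w$ is closed, $v_j(\cdot,x_j)$ is therefore constant on $[k+i,\,k+L-z]$. So no factor of (\ref{EM}) depends on the choice of $b$.
\end{IEEEproof}

The next lemma is the main step. It shows that, when no index is exceptional, there are no further linear relations between the rows.

\begin{Lemma}\label{L3}
We have $\rank M_{k,L}=\ell_{k,L}$ for $k\geq1$, and $\rank M_{0,L}\geq\ell_{0,L}-\nu(L+1)$.
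\end{Lemma}

\begin{IEEEproof}
Let $V_{k,L}\subseteq F_{k,L}$ be the column space. If the empty word is closed, which includes the case $L=0$, then $\ell_{k,L}=1$. The column $x=0\cdots0$ is positive, so the rank is $1$.

Suppose that the empty word is open. Write $|u|$ for the number of ones of a word $u$. Splitting off the last letters $\delta$ and $\alpha$ of the row and column indices in (\ref{EM}) gives
\begin{equation}\label{Esplit}
M_{k,L}(u\delta,\,x'\alpha)=v_L(k+|u|+\delta,\alpha)\,M_{k+\alpha,L-1}(u,x').
\end{equation}
Thus $V_{k,L}=\Phi(V_{k,L-1}\times V_{k+1,L-1})$, where the linear map $\Phi$ is defined on $F_{k,L-1}\times F_{k+1,L-1}$ by
\begin{equation}\label{EPhi}
\Phi(f_0,f_1)(u\delta)=v_L(k+|u|+\delta,0)\,f_0(u)+v_L(k+|u|+\delta,1)\,f_1(u).
\end{equation}
We show that $\Phi$ is injective, except that its kernel may have dimension one when $k=0$ and $L$ is exceptional. The lemma then follows from (\ref{Erec}) by induction on $L$.

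Leave the exceptional case aside for now, and let $\Phi(f_0,f_1)=0$. Call $u\in\{0,1\}^{L-1}$ \emph{critical} if $c=k+|u|+1$ is a threshold. For such $u$, the two equations for $\delta=0,1$ have determinant
\begin{equation}\label{Edet}
p_c-p_{c-1}\quad(c\geq2),\qquad\qquad \frac{(1-p_0)p_1}{1-h_L}-p_0(1-p_1)\quad(c=1).
\end{equation}
This is nonzero, so $f_0$ and $f_1$ vanish at all critical words.

Now let $u$ be noncritical. To a prefix $w$ of $u$ with $i$ ones and $z$ zeros, attach the interval
\begin{equation}
I(w)=[k+i+1,\ k+L-z]. \notag
\end{equation}
It consists of the values $k+|u'|+1$ over all extensions $u'\in\{0,1\}^{L-1}$ of $w$. The interval of the empty word meets $K$, and $I(u)$ does not. Let $w$ be the longest prefix whose interval meets $K$. Appending a letter removes only one endpoint of the interval. Hence $I(w)$ contains exactly one threshold $c$, and $c$ is an endpoint.

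\emph{Case 1: $c$ is the upper endpoint.} Then $w$ is $(k,L-1)$-closed and $w1\cdots1$ is critical, so $f_0(u)=f_0(w1\cdots1)=0$. The equation at $u0$ becomes $p_{k+|u|}f_1(u)=0$. Since $k+|u|<c\leq C$, we have $p_{k+|u|}>0$, and so $f_1(u)=0$.

\emph{Case 2: $c$ is the lower endpoint.} Then $w$ is $(k+1,L-1)$-closed and $w0\cdots0$ is critical, so $f_1(u)=f_1(w0\cdots0)=0$. Since $v_L(\cdot,0)>0$, the equation at $u0$ gives $f_0(u)=0$.

This proves injectivity. If $k=0$ and $L$ is exceptional, the determinant (\ref{Edet}) vanishes only at the critical word $0\cdots0$. Impose the single extra condition $f_1(0\cdots0)=0$. It forces $f_0(0\cdots0)=0$, after which the argument above applies unchanged. So the kernel has dimension at most one.
\end{IEEEproof}

The first part of the last lemma is the rank argument of \cite{BK,Gilbert}.

\begin{Lemma}\label{L4}
(a) For any finite family of histories $\eta$ of positive probability that end in $n$, the matrix $(\Pr\{x\mid\eta\})_{\eta,x}$ has rank at most $r(n)$.

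(b) Every $b\in\{0,1\}^{n-1}$ with $|b|\leq C$ is the record of such a history with at most $2n-1$ terms. In particular, every $n$-context occurs.
\end{Lemma}

\begin{IEEEproof}
(a) Let $E_x$ be the event
\begin{equation}
\{s-a(s)+1:\ s>t\}\cap[t-L+1,\,t]=\{t-j+1:\ x_j=1\}. \notag
\end{equation}
It depends only on the AoI after slot $t$. Every admitted packet is eventually delivered, so $\Pr\{E_x\mid\eta\}=\Pr\{x\mid\eta\}$. In any description $(Z'_t,\varphi)$, the Markov property gives
\begin{equation}
\Pr\{E_x\mid\eta\}=\sum\nolimits_{\zeta\in\varphi^{-1}(n)}\Pr\{Z'_t=\zeta\mid\eta\}\,\Pr\{E_x\mid Z'_t=\zeta\}. \notag
\end{equation}
The rank is therefore at most $|\varphi^{-1}(n)|$.

(b) Put $i=|b|$ and start with AoI $1$ in slot $t-L-i$. Admit a packet in each of the next $i$ slots and none in the last $L$ slots. Deliver these packets in the slots marked by $b$. This path has positive probability by (A1), (A2) and $i\leq C$, and its history has $L+i+1\leq2n-1$ terms. A nonempty context has an open parent, so it has at most $\kappa\leq C$ ones. Padding it with zeros gives a record to which the construction applies.
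\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T1}]
Given the past of the AoI and the content $x$, the law of the future depends only on $n$, $x$ and the elapsed service time $\sigma_m$. By Lemmas \ref{L1} and \ref{L2}, the conditional law of $x$ depends only on $(n,w_t)$. The context also determines $e$, because $1\in K$ implies that a context without ones has the full length $L$. Hence the law of $a(t+1)$ given $(a(s))_{s\leq t}$ depends only on $Z_t$.

Next, let $w_t=w$ have $i$ ones and $z$ zeros, so that $K$ misses the interval $(i,n-z)$. If there is no delivery in slot $t+1$, then (\ref{Eopen}) tests the same interval for the word $0w$ at AoI $n+1$. If there is a delivery, the new AoI is some $n'\leq n$, and the interval tested for $1w$ is $(i+1,n'-z)\subseteq(i,n-z)$. In both cases the extended word is closed, and $w_{t+1}$ is its shortest closed prefix. So $Z_{t+1}$ is a function of $Z_t$ and $a(t+1)$. Since $Z_t$ is a fixed function of the past of the stationary AoI process, $(Z_t)$ is a stationary Markov chain. This gives $r(n)\leq\ell(n)$.

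Summing (\ref{Epost}) over $x_1,\dots,x_{m-1}$, in this order, shows that
\begin{equation}\label{Ehead}
\Pr\{m(x)=m\mid\eta\}=\mu_mQ(\sigma_m)/\Lambda .
\end{equation}
Given $m$, a delivery occurs in the next slot with probability $h_{\sigma_m+1}$ if $m\geq1$, and with probability $p_0q_1$ if $m=0$. This gives Table \ref{table1}.

For the lower bound, choose one history for each context by Lemma \ref{L4}(b). By Lemmas \ref{L1} and \ref{L2}, the matrix $(\Pr\{x\mid\eta\})$ has the same rank as $M_{0,n-1}$. Lemmas \ref{L3} and \ref{L4}(a) give $r(n)\geq\ell(n)-\nu(n)$.
\end{IEEEproof}

We now evaluate (\ref{Eell}) for the standard queues and find the dimension in general.

\begin{Theorem}\label{T2}
Assume (A1)--(A3).

(a) For the $Ber/G/1/\infty$ queue, $r(n)=n$. For the $Ber/G/1/c$ queue,
\begin{equation}\label{Ec}
r(n)=
\begin{cases}
n & (n\leq c),\\
\binom nc+c-1 & (n\geq c).
\end{cases}
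\end{equation}

(b) If $p_k\neq p_{k-1}$ for all $k\geq2$ and no index is exceptional, then $r(n)=2^{n-1}$.

(c) Whether or not there are exceptional indices, $r(n)=n^\kappa/\kappa!+O(n^{\kappa-1})$ if $\kappa<\infty$, and $r(n)$ grows faster than every power of $n$ if $\kappa=\infty$. Hence the dimension of the AoI process is $\kappa+1$. It equals two if and only if $p_1=p_2=\cdots$.
\end{Theorem}

\begin{IEEEproof}
The sum (\ref{Eell}) runs over the union of the rectangles $\{i<c,\ z<n-c\}$, $c\in K$. Such a rectangle is empty for $c\geq n$, and for $c\leq n$,
\begin{equation}\label{Erect}
\sum_{i=0}^{c-1}\ \sum_{z=0}^{n-c-1}\binom{i+z}{i}=\binom nc-1 .
\end{equation}
For $Ber/G/1/\infty$ we have $K=\{1\}$ and $\ell(n)=n$. For $Ber/G/1/c$ we have $K=\{1,c\}$, so again $\ell(n)=n$ when $n\leq c$. When $n\geq c$, the threshold $1$ adds to the rectangle of $c$ the $c-1$ points $(0,z)$ with $n-c\leq z\leq n-2$, each of weight one. This proves (a). In (b), all words shorter than $n-1$ are open, so $\ell(n)=2^{n-1}$.

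For (c), equation (\ref{Erect}) gives
\begin{equation}
\max_{c\in K}\binom nc\leq\ell(n)\leq\sum_{c\in K}\binom nc . \notag
\end{equation}
Since $\nu(n)<n$, Theorem \ref{T1} settles all cases with $\kappa\geq2$, and also the case $\kappa=1$ with no exceptional index.

It remains to treat $\kappa=1$ with $0<p_1<p_0$, where we show $r(n)\geq n-2$. Put $\beta=p_0/p_1>1$ and $\theta=(1-p_0)/(1-p_1)$. The contexts correspond to $e=1,\dots,n$. For $1\leq m\leq L$, multiply (\ref{Ehead}) by $\Lambda$ and divide by $p_1(1-p_1)^{L-m}$. This gives the matrix
\begin{equation}
W(e,m)=Q(e-1)\quad(m\geq e),\qquad W(e,m)=\beta\theta^{e-1-m}Q(m)\quad(m<e), \notag
\end{equation}
whose rank is at most $r(n)$ by Lemma \ref{L4}(a). Let $W'(e,m)=W(e+1,m)-\theta W(e,m)$. For $1\leq e,m\leq L-1$, the difference $W'(e,m+1)-W'(e,m)$ is zero if $m>e$, and equals $(1-\beta)Q(e)\neq0$ if $m=e$. These differences form a nonsingular triangular matrix, so $\rank W\geq L-1=n-2$.
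\end{IEEEproof}

\begin{Remark}
Sizes $1$ and $\infty$ have two-dimensional descriptions for the same reason: admission depends at most on whether the server is busy. Loss itself is not the deciding factor. A system that drops each packet with probability $1/2$ whenever the server is busy has dimension two. A source that halves its sampling probability whenever at least $c$ packets are present loses nothing, and has dimension $c+1$.
\end{Remark}

\begin{Remark}
A context has at most $\kappa$ ones, so $Z_t$ is determined by the AoI and the times since the last $\kappa$ deliveries. No component is needed for the elapsed service time, although the service is general. Assumption (A2) cannot simply be dropped. If $S\equiv1$, the AoI is itself a Markov chain for every admission rule.
\end{Remark}

Renewal arrivals need no extra component either.

\begin{Proposition}\label{P1}
Let packets be generated by a renewal process whose interarrival time takes every positive integer value with positive probability, and let a packet be dropped exactly when it finds $c$ packets present. Assume (A2) and (A3). Then $r(n)=n$ if $c=\infty$, and for finite $c$,
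\begin{equation}
\binom nc\leq r(n)\leq\binom nc+c-1\qquad(n\geq c).
\end{equation}
\end{Proposition}

\begin{IEEEproof}
Slots with AoI $1$ are still regeneration points, and slot $t-L$ is a renewal epoch. Let $g_j=1$ if a packet is generated in slot $t-j+1$. Let $\psi(g)>0$ be the probability of the pattern $g\in\{0,1\}^L$ after a renewal epoch. The argument of Lemma \ref{L1} gives
\begin{equation}\label{Eren}
\Pr\{g,x\mid\eta\}\ \propto\ \psi(g)\,Q(\sigma_m)\prod_{j=1}^{L}\mathbf 1\big\{x_j=g_j\mathbf 1\{k_j<c\}\big\}.
\end{equation}
Take $K=\{1,c\}$, or $K=\{1\}$ if $c=\infty$. By (\ref{Erange}), the right side of (\ref{Eren}) depends on the record only through its context. The law of the future depends only on $(n,g,x,\sigma_m)$. So $(Z_t)$ is a Markov chain as in the proof of Theorem \ref{T1}, which gives the upper bounds. Lemma \ref{L4} holds with $C=c$ and the same proof.

If $c=\infty$, the conditional law of $m$ is $Q(\min(m,e-1))$ up to positive row and column factors, where $1\leq e\leq n$ and $0\leq m\leq L$. This matrix has determinant $\prod_{j=1}^{L}(Q(j)-Q(j-1))\neq0$, so $r(n)\geq n$.

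Let $c$ be finite. To each set $s=\{s_1>\dots>s_c\}\subseteq\{0,\dots,L\}$, attach the record $b^s_j=\mathbf 1\{j-1\in s\}$ and the content $x^s_j=\mathbf 1\{j\in s\}$, $1\leq j\leq L$. For the pair $(b^s,x^s)$ we have $k_j=c-x^s_j$, so (\ref{Eren}) is positive at $g=x=x^s$. Suppose that $x^{s'}$ has positive probability given the record $b^s$. At $j=s'_i\geq1$ we must have
\begin{equation}
k_j=|\{l:\ s_l<s'_i\}|+i-1\leq c-1, \notag
\end{equation}
which means $s'_i\leq s_i$. The same inequality is trivial if $s'_i=0$. Hence the matrix $(\Pr\{x^{s'}\mid b^s\})_{s,s'}$ is triangular in lexicographic order, with positive diagonal. Its rank is $\binom nc$.
\end{IEEEproof}

\section{Approximate Descriptions of the AoI Process}\label{sec4}

Numerical work uses finite chains, and a matrix of large rank can be close to one of small rank. We now show that the count $\ell(n)$ also governs the size of approximate models, even when the state does not determine the AoI.

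A hidden Markov model is a stationary finite Markov chain in which each state emits a random integer. Given the chain, the emissions are independent, and each has a law that depends only on the current state. Call the model \emph{$\varepsilon$-accurate} if, for every $T\geq1$, its output over $T$ consecutive slots is within total variation distance $\varepsilon T$ of $(a(1),\dots,a(T))$. Let $N(\varepsilon)$ be the least number of states of such a model, and put $R(y)=\sum_{n\leq y}\ell(n)$.

\begin{Theorem}\label{T3}
Let the service time be geometric with parameter $\gamma\in(0,1)$. Suppose that (A1) holds, that $p_k$ takes finitely many values, that $p_k<\gamma$ for all large $k$, and that no index is exceptional. Then there are constants $A_1,A_2>0$, depending on the system, such that for all small $\varepsilon$,
\begin{equation}\label{EN}
R\big(A_1\log(1/\varepsilon)\big)\leq N(\varepsilon)\leq R\big(A_2\log(1/\varepsilon)\big).
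\end{equation}
In particular, $N(\varepsilon)=\Theta(\log^{\kappa+1}(1/\varepsilon))$ when $\kappa<\infty$. The exponent is $c+1$ for $Ber/Geo/1/c$, and $2$ for $Ber/Geo/1/\infty$ with $p<\gamma$.
\end{Theorem}

\begin{IEEEproof}
All implied constants depend only on $\gamma$ and $(p_k)$. The last assertions follow from (\ref{EN}) and Theorem \ref{T2}(c).

\emph{Upper bound.} The queue length is a birth-death chain whose drift is uniformly negative outside a finite set. Its return time to $0$ therefore has an exponential moment. Each slot that begins with an empty system produces AoI $1$ with probability $p_0\gamma$. So the time between slots with AoI $1$ also has an exponential moment, and (A3) holds. The AoI exceeds the time since the last such slot by at most one. Hence $\Pr\{a(t)>J\}$ decays exponentially in $J$.

Observe $(Z_t)$ only at the times when the AoI is at most $J$. This is a Markov chain on $R(J)$ states. On these states, its stationary and transition probabilities are at least those of $(Z_t)$. So every path within them has at least its original probability, and the total variation distance over $T$ slots is at most $T\Pr\{a(t)>J\}$. It suffices to take $J=O(\log(1/\varepsilon))$.

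\emph{Lower bound.} We construct a matrix of probabilities of short AoI words that has $R(J)$ rows and a right inverse with entries of absolute value at most $\exp(O(J))$. Below, $\|\cdot\|$ is the maximum norm.

\emph{Step 1: inverting $M_{k,L}$.} In the proof of Lemma \ref{L3}, the pair $(f_0,f_1)$ is recovered from $\Phi(f_0,f_1)$ in two stages. At critical words we invert a $2\times2$ matrix. At any other word, we copy one value from a critical word and solve one equation (\ref{EPhi}) for the other value. Under the present assumptions the coefficients range over a finite set. So there is a constant $A\geq\max_k(1-p_k)^{-1}$ such that
\begin{equation}
\max(\|f_0\|,\|f_1\|)\leq A\,\|\Phi(f_0,f_1)\| \notag
\end{equation}
whenever the empty word is $(k,L)$-open. When it is closed, the column $0\cdots0$ of $M_{k,L}$ is a constant that is at least $A^{-L}$. Since $V_{k,L}=F_{k,L}$ by Lemma \ref{L3}, induction with (\ref{Esplit}) shows that every $f\in F_{k,L}$ can be written as $M_{k,L}\,\xi$ with $\|\xi\|\leq A^L\|f\|$.

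Let $M$ be the block diagonal matrix with blocks $M_{0,n-1}$, $n\leq J$, keeping one row for each context. It has $R(J)$ rows, and it has a right inverse with entries bounded by $A^J$.

\emph{Step 2: short futures.} Identify a column $(n,x)$ of $M$ with the nonempty set of ages $B=\{n\}\cup\{j:x_j=1\}\subseteq\{1,\dots,J\}$. For $B=\{n>m_1>\dots>m_k\}$, let $E_B$ be the event
\begin{equation}
a(t+1)=n+1,\qquad a(t+1+i)=m_i+1+i\quad(1\leq i\leq k),\qquad a(t+k+2)=1. \notag
\end{equation}
Let $G(B',B)$ be the probability of $E_B$ when the system starts from $B'$ at time $t$. The event requires that no packet be admitted in slots $t+1,\dots,t+k+1$. It can occur in only two ways. Either $B'=B$ and nothing is delivered in slot $t+1$, or $B$ is $B'$ with its largest element removed and a packet is delivered in slot $t+1$.

The two probabilities differ only in the factor for slot $t+1$. This factor is $(1-p_k)(1-\gamma)$ in the first case, or $1-p_0$ if $k=0$, and it is $(1-p_{k+1})\gamma$ in the second. Their common factor is $p_0\gamma\prod_{i=1}^{k}\gamma(1-p_i)$. Hence $G=(I+U)D$, where $D$ is diagonal with entries at least $\exp(-O(J))$, each row of $U$ has at most one nonzero entry, these entries are bounded, and $U^J=0$. The entries of $G^{-1}=D^{-1}\sum_{i<J}(-U)^i$ are thus bounded by $\exp(O(J))$.

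\emph{Step 3: perturbation.} For each row of $M$, take the history $\eta$ of Lemma \ref{L4}(b), and put $H(\eta,B)=\Pr\{\eta,E_B\}$. By Lemma \ref{L1}, $H=D'MG$ with $D'$ diagonal. Each diagonal entry of $D'$ is $\Pr\{\eta\}$ divided by a row sum of $M$. We have $\Pr\{\eta\}\geq\exp(-O(J))$, because the path in Lemma \ref{L4}(b) has fewer than $2J$ steps, each of probability bounded below. The row sums of $M$ are at most $\exp(O(J))$, and all the matrices have at most $2^J$ rows and columns. So $HY=I$ for a matrix $Y$ with entries bounded by $\exp(O(J))$.

Now take an $\varepsilon$-accurate model with $N$ states, and let $\widetilde H$ be the matrix of the probabilities that it gives to the same words. Conditioning on the state at time $t$ shows that $\rank\widetilde H\leq N$. The words have length at most $3J$, so the entries of $\widetilde H-H$ are bounded by $3J\varepsilon$. The absolute row sums of $\widetilde HY-I$ are then at most $\varepsilon\exp(O(J))$. This is less than $1$ for $J=\lfloor A_1\log(1/\varepsilon)\rfloor$ with $A_1$ small enough. Then $\widetilde HY$ is invertible, and $N\geq R(J)$.
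\end{IEEEproof}

Infinite depth can cost much more. If $p_k$ alternates between two values $0<p_0<p_1<\gamma$, then $\ell(n)=2^{n-1}$, and (\ref{EN}) places $N(\varepsilon)$ between two positive powers of $1/\varepsilon$.

\section{Numerical Results}\label{sec5}

Table \ref{table2} evaluates (\ref{Ec}). It also lists the number $\sum_{k=0}^{c}\binom{n-1}{k}$ of states of AoI $n$ in the usual description of the $Ber/Geo/1/c$ queue, which stores one age per packet.

\begin{table}[!ht]
\renewcommand{\arraystretch}{1.3}
\caption{Least number $r(n)$ of states of AoI $n$ (in parentheses, the number with one age per packet)}
\label{table2}
\centering
\begin{tabular}{c|c|c|c|c}
\hline
Size $c$ & $n=5$ & $n=10$ & $n=15$ & $n=20$\\
\hline
$1$ & 5 (5) & 10 (10) & 15 (15) & 20 (20)\\
$2$ & 11 (11) & 46 (46) & 106 (106) & 191 (191)\\
$3$ & 12 (15) & 122 (130) & 457 (470) & 1142 (1160)\\
$5$ & 5 (16) & 256 (382) & 3007 (3473) & 15508 (16664)\\
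$10$ & 5 (16) & 10 (512) & 3012 (15914) & 184765 (354522)\\
$\infty$ & 5 (16) & 10 (512) & 15 (16384) & 20 (524288)\\
\hline
\end{tabular}
\end{table}

The table illustrates two consequences of (\ref{Ec}).

(i) One age per packet is exactly minimal for $c=1$ and $c=2$. For finite $c\geq3$ it is not minimal, but it has the right leading term $n^c/c!$. For example, when $c=3$ and $n=4$, its eight states are replaced by the six contexts $000$, $001$, $01$, $10$, $110$ and $111$.

(ii) For fixed $n$, the count $r(n)$ equals $n$ at $c=1$, is exponential in $n$ near $c=n/2$, and returns to $n$ for $c\geq n$. This explains how the dimension $c+1$ can diverge with $c$ while the infinite system has dimension two. The additional states all carry AoI values larger than $c$.

\section{Conclusion}\label{sec6}

We have determined the smallest Markov chain that generates the AoI process of a stable FCFS system with queue-dependent admission and a service time of full support. The count is exact unless (\ref{Eres}) holds for some index, and its leading term is exact in every case of finite depth. The chain keeps the AoI and a variable number of recent delivery indicators. Its dimension is set by the last queue length at which the admission probability changes. In particular, the two-dimensional chain of \cite{ZX} cannot be reduced, and the AoI process of the $Ber/Geo/1/c$ queue needs $c+1$ dimensions, both exactly and in the approximate sense of Theorem \ref{T3}. Service times of bounded support and disciplines that replace stored packets are not covered by our results.

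\end{document}
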